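\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Short Proofs for the Control Theory\\ of Latent World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner with a learned world model executes the candidate whose predicted cost is least. The
core theorem of You et al.\ (2026) bounds its regret by twice the largest error in that cost, and
adds that lowering the training error is neither necessary nor sufficient for good control. We ask
how simply this can be proved. For the inequality we do not obtain a simpler proof than the
classical one-line argument, and we show that this argument is the only way to derive it by
adding up the hypotheses. Sharpness, non-necessity and insufficiency all follow from one scalar
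plant with two candidate actions. We do obtain a simplification of the accompanying spectral
pricing theorem. A proof of about one page gives its staircase law for every latent dimension $d$
below the Jordan size $m$, with leading constant one. The original construction covers $d\mid m$
and leaves the constant undetermined. Finally, we show that the quantitative form of the core
theorem is false as stated, and we prove a valid substitute.
\end{abstract}

\section{Introduction}

A latent world model lets an agent compare plans without executing them. The agent simulates each
candidate, measures the predicted distance to a goal, and commits to the best prediction. Training
controls the model on the data, but the candidates may lead elsewhere. You et al.\ \cite{you}
build a theory around the resulting gap between predicted and true cost.

We take their Theorem~1, which they call the core theorem, as the main theorem. Our aim was a
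proof simpler than any now known. \emph{For the inequality in that theorem we fall short of this
aim.} It is the basic inequality of empirical risk minimization, and its proof already takes one
line. We give a short, complete proof of the whole statement, explain the obstruction to
shortening the inequality's proof, and simplify the pricing results, where the original arguments
are longer.

\paragraph{Contributions.}
\begin{enumerate}
\item[\textbf{(1)}] \textbf{The core theorem from one identity and one plant
(Section~\ref{sec:core}).} The proof uses no auxiliary lemma. It supplies explicit witnesses for
attainment and non-necessity, which \cite{you} asserts without examples. The identity is classical,
and Lemma~\ref{lem:unique} shows in what sense it is forced.

\item[\textbf{(2)}] \textbf{A simpler proof of a sharper spectral theorem
(Section~\ref{ssec:spectral}).} We replace the explicit cyclic frame of \cite{you} by an invariant
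subspace of a perturbed Jordan block, whose content is read from one determinant. This removes the
restriction $d\mid m$. A matching upper bound identifies the leading constant.

\item[\textbf{(3)}] \textbf{A correction to the control-error bound
(Section~\ref{ssec:control}).} Theorem~4 of \cite{you} might also be regarded as its main result.
A planar example shows that it fails, even in expectation. We prove a replacement under the same
growth assumption.
\end{enumerate}

\noindent Section~\ref{sec:core} is proved in full where it stands. The appendices contain the
complete proofs for Section~\ref{sec:pricing}. No result of \cite{you} is used in any proof.

\section{Related Work}

\paragraph{Minimizing an approximate objective.}
The bound by twice the uniform error is Lemma~8.2 of Devroye, Gy\"orfi and Lugosi \cite{dgl}, who
credit Vapnik and Chervonenkis. The decomposition behind it is standard
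\cite[Chapter~4]{wainwright} and also appears in the proof of Lemma~2 of \cite{you}. Wang et al.\
\cite{align} give a related margin condition under which a latent cost ranks plans correctly. We
claim no novelty for the inequality or its derivation.

\paragraph{Prediction error and control.}
Lambert et al.\ \cite{lambert} document the mismatch between one-step accuracy and control
performance. Wang, Fan and Huang \cite{relevant} construct models whose errors lie in irrelevant
coordinates and leave decisions unchanged. You et al.\ argue for insufficiency by altering the
residual away from the data. Our scalar plant is an explicit instance of their idea, with one
model parameter that also settles the other assertions.

\paragraph{Jordan blocks and invariant subspaces.}
Perturbing the corner entry of a Jordan block is a classical example, usually credited to Forsythe;
see \cite{wilkinson,trefethen}. Fractional-power perturbations of invariant subspaces are studied by
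Ran, Rodman and Rubin \cite{rrr} and by Xu \cite{xu}. We apply this device to the content frontier.
Our upper bound keeps the determinant strategy of \cite[M4.1]{you}, with a sharper eigenvalue
estimate and the Weierstrass product inequality in place of a constrained optimization.

\paragraph{Compounding error.}
Geometric accumulation of rollout error under Lipschitz assumptions is well known
\cite{venkatraman,asadi}. Our replacement for the control-error bound applies that recursion to
the distance from the data manifold.

\section{The Core Theorem for Latent-Space Planning}
\label{sec:core}

We fix the notation, prove the theorem, and then examine whether the first step of the proof can
be reduced.

\subsection{Setup}

The true latent state and its prediction start at the same point $z_0$ and evolve by
\[
z_{k+1}=\hat Az_k+\hat Bu_k+\xi(z_k,u_k),\qquad \hat z_{k+1}=\hat A\hat z_k+\hat Bu_k .
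\]
The training error is $\delta_\mu^2=\mathbb E_\mu\|\xi\|^2$, where $\mu$ is the stationary law of
the data. For a horizon $H$, a goal $z_g$ and a plan $u$ in a candidate set $\mathcal U$, put
\[
D(u)=\|z_H(u)-z_g\|,\qquad \hat D(u)=\|\hat z_H(u)-z_g\|,\qquad \Delta=\hat D-D .
\]
Let $\hat u$ be any minimizer of $\hat D$ and $u^\star$ any minimizer of $D$. The \emph{regret} is
$R=D(\hat u)-D(u^\star)$ and the \emph{cost gap} is $g=\sup_{\mathcal U}|\Delta|$.

\subsection{The control objective: one identity and one plant}

\begin{theorem}[Core theorem; Theorem~1 of \cite{you}]
\label{thm:core}
The regret satisfies $R\le2g$, and this bound is attained with $g>0$. Lowering the training error is
neither sufficient nor necessary for low regret. Precisely, for each $\tau>0$ there is one planning
problem on which linear models of arbitrarily small training error have regret $2\tau$, while
linear models of arbitrarily large training error have regret $0$.
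\end{theorem}

\begin{proof}
The bracket in the following identity is nonnegative by the choice of $\hat u$, so
\begin{equation}
R=\Delta(u^\star)-\Delta(\hat u)-\big[\hat D(u^\star)-\hat D(\hat u)\big]\le2g .
\label{eq:identity}
\end{equation}

For the other assertions take the scalar plant $z_{k+1}=u_k+\tau\mathbf 1\{u_k\ge2\}$, with data
generated by independent uniform actions in $\{-1,1\}$. The model $\hat z_{k+1}=bu_k$ has training
error $(b-1)^2$. Let $H=1$, $z_g=2+\tau$ and $\mathcal U=\{2,\,2+2\tau\}$. The two true costs are $0$
and $2\tau$. The two predictions have midpoint $bz_g$, so the planner takes the smaller action when
$b>1$ and the larger when $0<b<1$. Thus $R=0$ for every $b>1$, and $R=2\tau$ for every $b\in(0,1)$.
At $b=1$ both predicted costs equal $\tau$, so $g=\tau$, and the minimizer $\hat u=2+2\tau$ gives
$R=2g$.
\end{proof}

\noindent The example lies within the setting of \cite{you}. Its data states are independent, with
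mean zero and variance one, and $(\hat A,\hat B)=(0,1)$ is the unique least-squares fit. By
\eqref{eq:identity}, equality with $g>0$ requires a tie in predicted cost. Letting $b\uparrow1$
shows that the constant $2$ is also optimal when there are no ties.

The proof in \cite{you} and the proof in \eqref{eq:identity} both add up linear inequalities taken
from the hypotheses. There is only one such derivation.

\begin{lemma}[The linear derivation is unique]
\label{lem:unique}
Fix a finite set $\mathcal U$ and distinct $\hat u,u^\star\in\mathcal U$. Regard $g$, $D(u)$ and
$\hat D(u)$ as independent variables. The only expression of $2g-R$ as a nonnegative combination of
the forms
\[
g\pm\Delta(u),\qquad D(u),\qquad \hat D(u),\qquad
\hat D(u)-\hat D(\hat u)\ \ (u\ne\hat u),\qquad D(u)-D(u^\star)\ \ (u\ne u^\star)
\]
is
\[
2g-R=[g+\Delta(\hat u)]+[g-\Delta(u^\star)]+[\hat D(u^\star)-\hat D(\hat u)] .
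\]
\end{lemma}

\begin{proof}
Set $g=1$, and let $(\hat D,D)$ equal $(2,3)$ at $\hat u$, $(2,1)$ at $u^\star$, and $(3,3)$
elsewhere. Then $2g-R$ and the three bracketed forms vanish, while every other listed form is
positive. Hence only those three can have nonzero weight. Comparing the coefficients of $D(\hat u)$,
$D(u^\star)$ and $\hat D(\hat u)$ shows that each weight is $1$.
\end{proof}

\paragraph{Reading.}
The bound uses accuracy at two plans, the committed one and the optimal one. The abstract of
\cite{you} describes a bound by twice the discrepancy at the committed plan alone, and that version
is false. In the plant above take $\tau=1$ and $b=1/4$. The predicted costs are $(5/2,\,2)$ and the
true costs are $(0,\,2)$. The planner predicts the cost of its choice exactly, yet its regret is $2$.

\section{Pricing the Gap}
\label{sec:pricing}

You et al.\ price the gap through a spectral term on the data and a rollout term away from it. We
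treat them in that order.

\subsection{The spectral tax: a corner perturbation}
\label{ssec:spectral}

Let $P_0$ be a compact contraction on a real Hilbert space $H_0$, with singular values
$\sigma_1\ge\sigma_2\ge\cdots$. An \emph{encoder} is an isometry $V:\mathbb R^d\to H_0$. It is
\emph{feasible} at budget $\varepsilon$ if $\|(I-VV^*)P_0V\|_{\mathrm{HS}}^2\le\varepsilon$, and its
\emph{content} is $\|P_0V\|_{\mathrm{HS}}^2$. Let $C_d(\varepsilon)$ be the supremum of the content
over feasible encoders. The spectral tax and the real pseudospectral radius are
\[
\Pi_d(\varepsilon)=\sum_{i\le d}\sigma_i^2-C_d(\varepsilon),\qquad
\rho^{\mathbb R}(\delta)=\sup\Big\{|\theta|:\theta\in\mathbb R,\
\inf_{\|v\|=1}\|P_0v-\theta v\|\le\delta\Big\}.
\]
The Jordan block $J_m$ acts on an orthonormal basis $e_0,\dots,e_{m-1}$ by $J_me_0=0$ and
$J_me_j=e_{j-1}$ for $j\ge1$.

\begin{theorem}[Spectral pricing with the sharp staircase constant]
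\label{thm:spectral}
\leavevmode
\begin{enumerate}
\item[(a)] If some one-dimensional encoder is feasible at budget $\varepsilon\le1$, then
$\big|\sqrt{C_1(\varepsilon)}-\rho^{\mathbb R}(\sqrt\varepsilon)\big|\le\sqrt\varepsilon$. Hence
\[
\Pi_1(\varepsilon)=\sigma_1^2-\rho^{\mathbb R}(\sqrt\varepsilon)^2-\varepsilon+O(\sqrt\varepsilon).
\]
\item[(b)] Suppose that $P_0^m=0$ and that $P_0$ acts as $J_m$ on some invariant subspace, as when
$P_0=J_m$. For every $1\le d<m$, as $\varepsilon\downarrow0$,
\[
C_d(\varepsilon)-(d-1)=1-\Pi_d(\varepsilon)
=\varepsilon^{d/m}\big(1+O_m(\varepsilon^{1/(2m)})\big).
\]
\item[(c)] If $P_0$ is self-adjoint, then $\Pi_d(\varepsilon)=0$ for all $\varepsilon\ge0$ and
$d\le\dim H_0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (a) is the triangle inequality and part (c) is diagonalization. For (b), placing
$\sqrt\varepsilon$ in the corner of $J_m$ moves its eigenvalues to a circle of radius
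$\varepsilon^{1/(2m)}$. Any real $d$-dimensional invariant subspace of the new matrix is feasible,
and the determinant of the restriction gives its content. No feasible encoder has an asymptotically
larger determinant. Full proof: Appendix~\ref{app:spectral}.
\end{proof}

\paragraph{Comparison with the original argument.}
Theorem~\ref{thm:spectral} contains the pricing formula, both Jordan laws and the zero-tax statement
of Theorem~3 of \cite{you}. That paper treats the Jordan law at $d=1$ by a resolvent expansion (F3).
For larger $d$ dividing $m$, it constructs a frame and computes its orthogonality, image, residual
and compression (M4.2). Other dimensions receive a parenthetical appeal to monotonicity (M4.3), and
the upper and lower constants differ by the factor $m^{2d/m}$. Here one argument covers all $d<m$,
no frame is computed, and the constants agree. The further remark in that theorem, that
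non-normality gives $\sigma_1>\rho(P_0)$ with $\rho$ the spectral radius, holds for $J_m$ but not in
general. For $\frac12([1]\oplus J_2)$ both quantities equal $\frac12$.

\subsection{The control-error bound: the residual feeds back}
\label{ssec:control}

Let $\mathcal M$ be the support of the data states and $r(z)=\mathrm{dist}(z,\mathcal M)$. Assume
$\|\xi(z,u)\|\le\delta_0+Lr(z)$. Theorem~4 of \cite{you} asserts that
\begin{equation}
R\le2G_H\Big(\delta_0+L\rho_{\mathcal M}+L\sigma_u\sqrt{\mathrm{tr}\,W_H^\perp}\Big).
\label{eq:claimed}
\end{equation}
Here candidate actions are independent with covariance $\sigma_u^2I$. For a linear $\mathcal M$ with
normal projection $P^\perp$, the other constants are
\[
G_H=\sum_{i<H}\|\hat A^i\|,\qquad \rho_{\mathcal M}=\max_{k\le H}r(\hat A^kz_0),\qquad
\mathrm{tr}\,W_H^\perp=\sum_{j<H}\|P^\perp\hat A^j\hat B\|_F^2 .
\]

\begin{theorem}[Failure and repair of the control-error bound]
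\label{thm:control}
Inequality \eqref{eq:claimed} is false in general, even with $R$ replaced by its expectation over
the candidates. A valid bound, for any $\mathcal M$ and any candidate set, is
\begin{equation}
R\le2(\delta_0+L\hat r)\sum_{i<H}(\|\hat A\|+L)^i,\qquad
\hat r=\sup_{u\in\mathcal U}\max_{k<H}r(\hat z_k(u)).
\label{eq:repaired}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The residual is evaluated on the true trajectory, whereas $W_H^\perp$ describes the predicted one.
A residual can therefore carry the state farther from $\mathcal M$ and enlarge the next residual.
Three steps suffice to make the regret quadratic in $L$. Keeping this feedback in the error
recursion gives \eqref{eq:repaired}. Full proof: Appendix~\ref{app:control}.
\end{proof}

\section{Discussion and Outlook}

\paragraph{Scope and limitations.}
Lemma~\ref{lem:unique} concerns nonnegative linear combinations of the listed hypotheses. It is not
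a lower bound for every conceivable style of proof. The statement in \cite{you} that cost agreement
is the sole objective for control is an interpretation. What holds is that a small $g$ suffices; the
scalar plant with $b\to\infty$ shows that it is not necessary. Theorem~\ref{thm:spectral} assumes
compactness, so that the singular values have their usual meaning. The remark in
Appendix~\ref{app:spectral} records what remains of the pricing formula without it. We do not
assess the experiments of \cite{you}.

\paragraph{Outlook.}
The proof of Theorem~\ref{thm:spectral} gives an explicit lower bound at every budget in $(0,1)$,
but matches it only as $\varepsilon\to0$. We leave open the exact frontier of $J_m$ at a fixed
budget.

\section{Conclusion}

The core theorem follows from a classical identity and one scalar example, and no other linear
derivation from the hypotheses of Lemma~\ref{lem:unique} exists. The spectral theorem has a shorter
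proof that also yields its sharp constant in every dimension below the Jordan size. The
control-error bound must account for residuals that enlarge later residuals.

\appendix

\medskip
\noindent\textbf{Appendix overview.} Appendix~\ref{app:spectral} proves Theorem~\ref{thm:spectral},
and Appendix~\ref{app:control} proves Theorem~\ref{thm:control}. Beyond linear algebra, we use only
the spectral theorem: a compact self-adjoint operator has an orthonormal basis of eigenvectors.

\section{The spectral frontier}
\label{app:spectral}

Write $\delta=\sqrt\varepsilon$ throughout.

\subsection{The pricing formula at $d=1$}

A unit vector $v$ is feasible exactly when $\|P_0v-\theta v\|\le\delta$ for some real $\theta$. Every
such pair satisfies
\begin{equation}
\big|\,\|P_0v\|-|\theta|\,\big|\le\delta .
\label{eq:pair}
\end{equation}
This gives $\sqrt{C_1(\varepsilon)}\le\rho^{\mathbb R}(\delta)+\delta$.

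Conversely, let $\inf_{\|v\|=1}\|P_0v-\theta v\|\le\delta$. We claim that
$|\theta|\le\sqrt{C_1(\varepsilon)}+\delta$, and may assume $|\theta|>\delta$. The operator
$(P_0-\theta)^*(P_0-\theta)-\theta^2I$ is compact and self-adjoint. Its quadratic form has a negative
infimum on the unit sphere, which is therefore attained at an eigenvector $v$. Then
$\|P_0v-\theta v\|\le\delta$, and \eqref{eq:pair} proves the claim. Since $C_1\le1$, it follows that
$|C_1(\varepsilon)-\rho^{\mathbb R}(\delta)^2|\le\delta(2+\delta)$. This proves (a). \qed

\begin{remark}
Without compactness, a near-minimizer $v$ gives
$\rho^{\mathbb R}(\delta)\le\sqrt{C_1(\varepsilon')}+\sqrt{\varepsilon'}$ for every
$\varepsilon'>\varepsilon$. Since $C_1$ is monotone, (a) then holds, with $\sigma_1=\|P_0\|$, at all
but countably many feasible budgets.
\end{remark}

\subsection{The staircase law}

\paragraph{Lower bound.}
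Work in the invariant subspace on which $P_0=J_m$. Let $0<\varepsilon<1$ and put
$K=J_m+\delta\,e_{m-1}e_0^*$. The eigenvalues of $K$ are the $m$ distinct roots of
$\lambda^m=\delta$. They include a positive root and $\lfloor(m-1)/2\rfloor$ nonreal conjugate
pairs. Since $d<m$, we can select $\lfloor d/2\rfloor$ pairs, together with the positive root if $d$
is odd. The corresponding real invariant subspace is the range of an encoder $V$, with $KV=VB$ and
$(\det B)^2=\varepsilon^{d/m}$.

This encoder is feasible, because $(I-VV^*)KV=0$ and $\|K-J_m\|_{\mathrm{HS}}=\delta$. Put
$w=V^*e_0$. From $J_m^*J_m=I-e_0e_0^*$ and $K^*K=I-(1-\varepsilon)e_0e_0^*$ we obtain
\[
\|J_mV\|_{\mathrm{HS}}^2=d-\|w\|^2,\qquad
\varepsilon^{d/m}=\det(B^*B)=\det\big(I-(1-\varepsilon)ww^*\big)=1-(1-\varepsilon)\|w\|^2 .
\]
Eliminating $\|w\|^2$ gives
\begin{equation}
C_d(\varepsilon)\ge d-1+\frac{\varepsilon^{d/m}-\varepsilon}{1-\varepsilon}.
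\label{eq:lower}
\end{equation}

\paragraph{Upper bound.}
Let $V$ be any feasible encoder and $A=V^*P_0V$, so that $\|A\|\le1$ and
$\|P_0V-VA\|_{\mathrm{HS}}\le\delta$. If $Ax=\lambda x$ for a unit vector $x\in\mathbb C^d$, then
the unit vector $y=Vx$ satisfies $\|(\lambda-P_0)y\|\le\delta$. Since $P_0^m=0$ and $|\lambda|\le1$,
\[
|\lambda|^m=\Big\|\sum_{j<m}\lambda^jP_0^{\,m-1-j}(\lambda-P_0)y\Big\|
\le\delta\big(1+(m-1)|\lambda|\big).
\]
This first gives $|\lambda|\le(m\delta)^{1/m}$ and then, on substituting back,
$|\lambda|^m\le\delta(1+O_m(\delta^{1/m}))$. Multiplying over the $d$ eigenvalues yields
$(\det A)^2\le\varepsilon^{d/m}(1+O_m(\delta^{1/m}))$.

For $a,b\in[0,1]$ we have $a+b\le1+ab$. By induction, $\sum_{i\le d}a_i\le d-1+\prod_{i\le d}a_i$
for $a_i\in[0,1]$. Applying this to the squared singular values of $A$ gives
\begin{equation}
\|P_0V\|_{\mathrm{HS}}^2\le\|A\|_F^2+\varepsilon\le d-1+(\det A)^2+\varepsilon .
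\label{eq:upper}
\end{equation}
As $d<m$, we have $\varepsilon\le\varepsilon^{d/m}\varepsilon^{1/m}$, so \eqref{eq:lower} and
\eqref{eq:upper} give the stated asymptotics for $C_d$. Finally, $P_0$ is a contraction that is
isometric on $\mathrm{span}(e_1,\dots,e_{m-1})$. Hence $\sigma_1=\dots=\sigma_d=1$ and
$\Pi_d=d-C_d$. This proves (b). \qed

\subsection{The self-adjoint case}

Let $(f_i)$ be an orthonormal eigenbasis of $P_0$, with eigenvalues $\lambda_i$. The content of $V$
is $\sum_i\lambda_i^2\|V^*f_i\|^2$. The weights $\|V^*f_i\|^2$ lie in $[0,1]$ and sum to $d$, so the
content is at most $\sum_{i\le d}\sigma_i^2$. The span of $d$ eigenvectors with the largest
$|\lambda_i|$ attains this value. It is invariant, and thus feasible at every budget. This proves
(c). \qed

\section{Rollout error and control suboptimality}
\label{app:control}

\subsection{The counterexample}

Take states $z=(x,y)\in\mathbb R^2$, actions $u=(a,c)\in\mathbb R\times[-1,1]$, and the plant
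\[
x_{k+1}=a_k,\qquad y_{k+1}=c_k+Ly_k .
\]
Generate the data on the line $y=0$, using $c_k=0$ and independent standard Gaussian $a_k$. Then
$\mathcal M=\mathbb R\times\{0\}$ and $r(z)=|y|$.

For $\beta\in\{0,1\}$, the model $\hat A=0$, $\hat B=\mathrm{diag}(1,\beta)$ has zero training error
and so is a least-squares fit. The choice $\beta=0$ is the fit of minimum norm, and $\beta=1$ uses
the true input matrix. The argument covers both. The residual is $(0,(1-\beta)c+Ly)$, so the growth
assumption holds with $\delta_0=1-\beta$.

Let $H=3$ and $z_0=z_g=0$. Draw two candidate plans with all action coordinates independent and
uniform on $[-1,1]$. Then $G_3=1$, $\rho_{\mathcal M}=0$, $\mathrm{tr}\,W_3^\perp=\beta^2$ and
$\sigma_u^2=1/3$. The right side of \eqref{eq:claimed} is therefore at most $2+2L$.

The true terminal state is $z_3=(a_2,\ c_2+Lc_1+L^2c_0)$, so
\[
\big|D(u)-L^2|c_0|\big|\le L+2 .
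\]
The predicted cost depends only on $(a_2,c_2)$. The planner's choice is thus independent of the two
values of $|c_0|$, which are independent and uniform on $[0,1]$. The chosen value has mean $1/2$,
and the smaller value has mean $1/3$. Hence
\[
\mathbb E R\ge\Big(\frac{L^2}{2}-L-2\Big)-\Big(\frac{L^2}{3}+L+2\Big)=\frac{L^2}{6}-2L-4 .
\]
At $L=30$ this is $86$, whereas $2+2L=62$. \qed

\subsection{The valid bound}

Fix a candidate $u$ and put $\eta_k=\|z_k-\hat z_k\|$, so that $\eta_0=0$. The distance to a set is
$1$-Lipschitz, which gives $r(z_k)\le\hat r+\eta_k$ for $k<H$. Subtracting the two recursions, we get
\[
\eta_{k+1}\le\|\hat A\|\eta_k+\delta_0+Lr(z_k)\le(\|\hat A\|+L)\eta_k+\delta_0+L\hat r .
\]
Therefore $|\Delta(u)|\le\eta_H\le(\delta_0+L\hat r)\sum_{i<H}(\|\hat A\|+L)^i$, and
\eqref{eq:identity} gives \eqref{eq:repaired}. \qed

\begin{remark}
In the counterexample with $\beta=0$, the right side of \eqref{eq:repaired} is $2(1+L+L^2)$. It has
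the same order in $L$ as the expected regret.
\end{remark}

\end{document}
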